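# The Best Monotone Strategy for Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In social learning, a network of agents decides between hypotheses by combining private streaming data with the beliefs of neighbors. Geometric pooling can attain the centralized error exponent, but its error probability remains larger than the centralized one by a constant factor, the *gap*. We minimize this gap, for binary problems, jointly over the topology and over all *monotone* strategies. These are the strategies in which an agent's new belief is a nondecreasing function of the previous beliefs in its neighborhood. They may be nonlinear, discontinuous, time-varying and random. For $K$ identical agents with at most $d$ neighbors each, we determine the logarithm of the smallest gap to leading order in $K$, under a mild condition on the likelihoods. It is attained by geometric pooling on a de Bruijn graph. With Gaussian data, the best monotone network lags $K/(d-1)-\log_dK+O(1)$ rounds behind the centralized system, although information can cross it in about $\log_dK$ rounds. If the log likelihood ratio lacks some exponential moment, no monotone strategy on a large network of bounded degree has a finite gap. These losses are caused by monotonicity: on a binary tree, geometric pooling with *signed* weights comes within $O(1)$ rounds of the limit set by the graph distances.

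## I. Introduction and Related Work

Social learning (SL) studies how a group of agents can identify an unknown hypothesis without a fusion center [3]–[8]. Each agent holds a belief, namely, a probability vector over the hypotheses. At every round it receives a private observation, consults its neighbors and revises its belief. It then decides for the hypothesis that it considers most likely. The two classic ways of pooling beliefs are arithmetic averaging [4], [5] and geometric averaging [6], [7]. Following [1], we call the latter *traditional SL*.

With independent data, traditional SL with a doubly stochastic combination matrix attains the centralized error exponent. The doubly non-Bayesian (NB²) strategy does so for every primitive combination matrix [9], [10]. Attention has therefore moved to the *ratio* between the decentralized and the centralized error probabilities. Huang and Wang bounded this ratio from above [9]. Scala, Carpentiero, Matta and Sayed computed its limit for Gaussian data [1]. They found NB² to be the best of the strategies that they compared, and asked how far the gap can be reduced by choosing the topology and the combination policy. The same authors then proved a lower bound for every decentralized strategy, determined by the graph distances, and showed that traditional SL does not attain it [2].

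These works describe two extremes: one family of rules that are linear in the log beliefs, and an ideal system that can forward all its data. They leave open how well agents can do by revising beliefs. A nonlinear rule, or a suitable schedule of weights, might close much of the distance between the two extremes.

We answer this question for all rules with two properties that are standard in the behavioral theory of social learning [8]. The first is *imperfect recall*: the past enters only through the current beliefs. The second is *monotonicity*: if a neighbor believes more in a hypothesis, the agent does not end up believing less in it. Our results are as follows.

1. In a monotone network with a finite gap, a unanimous decision places the centralized log likelihood ratio on the corresponding side of a threshold, up to a convergent correction (Theorem 1). This yields a lower bound on the gap for every graph and every likelihood model (Theorem 2).
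2. For identical agents, the bound is sharp. We find the optimal gap over all monotone strategies and all graphs of a given degree, and show that traditional SL attains it (Theorem 3). This is the main result.
3. For Gaussian data, we give an explicit bound on each given graph. It shows that traditional SL is nearly optimal on good expanders (Theorem 4).
4. A signed version of NB², which still uses one belief per agent, escapes these bounds and nearly attains the limit of [2] on a binary tree (Theorem 5).

Some ingredients have precedents. Delvenne, Carli and Zampieri showed that de Bruijn graphs give the fastest average consensus under a degree constraint, and are nearly optimal for a quadratic cost [12]. We use the same graphs, in the form given for arbitrary $K$ in [13]. The new part of Theorem 3 is the converse. The covering condition behind it resembles the local constraints used in distributed threshold monitoring [14]. Negative weights are known to speed up consensus [15], and rational observational learning is known to require some anti-imitation [16]. We use exponential tilting in the manner of Bahadur and Rao [17].

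## II. Background and Notation

There are $K\ge2$ agents and two hypotheses $\theta\in\{0,1\}$, with priors $\pi_0,\pi_1>0$. Agent $k$ observes $x_{k,t}$ at times $t=1,2,\ldots$, with likelihood $\ell_k(\cdot|\theta)$. We write $\mathbb P_\theta$ and $\mathbb E_\theta$ for probability and expectation under $\theta$, and set
$$
\lambda_{k,t}\triangleq\log\frac{\ell_k(x_{k,t}|1)}{\ell_k(x_{k,t}|0)},\qquad S_t\triangleq\sum_{\tau=1}^t\sum_{k=1}^K\lambda_{k,\tau},\qquad \Lambda_k(u)\triangleq\log\mathbb E_0e^{u\lambda_{k,1}}.
$$

**Assumption 1 (Data model).** Given $\theta$, the observations are independent across agents and time, and identically distributed over time. The two distributions of each agent are mutually absolutely continuous, and they differ for at least one agent. □

This assumption holds throughout. The function $\sum_k\Lambda_k$ is strictly convex on $[0,1]$ and vanishes at the endpoints. Let $s\in(0,1)$ be its minimizer. Then $C\triangleq-\sum_k\Lambda_k(s)>0$ is the exponent of the optimal centralized error probability $p_t^\star$.

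Let $\tilde{\mathbb P}$ be the law under which the observations are independent, with likelihoods proportional to $\ell_k(\cdot|0)^{1-s}\ell_k(\cdot|1)^s$. On the first $t$ rounds,
$$
d\mathbb P_0=e^{-Ct-sS_t}\,d\tilde{\mathbb P},\qquad d\mathbb P_1=e^{-Ct+(1-s)S_t}\,d\tilde{\mathbb P}.\tag{1}
$$
Under $\tilde{\mathbb P}$, the process $S_t$ is a random walk whose steps have mean zero and variance $\sigma^2\in(0,\infty)$. If $S_1$ is supported on a shifted lattice, let $h$ be its maximal span. Otherwise, let $h=1$.

### A. Network Graphs

The agents are linked by a strongly connected directed graph. The neighborhood $\mathcal N_k$ is the set of agents with a link to $k$. As in [1], self-loops are optional and are counted in $|\mathcal N_k|$. We denote by $\mathcal B_\tau(j)$ the set of agents reached from $j$ by a walk of exactly $\tau$ links, and by $\operatorname{dist}(j,k)$ the length of a shortest path from $j$ to $k$.

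### B. Learning Algorithms

We represent the belief $\mu_{k,t}$ by the real number $y_{k,t}=\log(\mu_{k,t}(1)/\mu_{k,t}(0))$. The initial beliefs are deterministic. Agent $k$ decides $1$ if $y_{k,t}>0$, and $0$ otherwise.

**Definition 1 (Monotone strategy).** A strategy is monotone if
$$
y_{k,t}=F_{k,t}\Big((y_{j,t-1})_{j\in\mathcal N_k},\ (x_{j,t})_{j\in\mathcal N_k},\ \zeta_t\Big),\tag{2}
$$
where each $F_{k,t}$ is measurable and nondecreasing in every $y_{j,t-1}$. The random seeds $\zeta_t$ are independent of one another, of the data and of the hypothesis. □

The dependence on the data and on time is arbitrary, and the maps may be designed with full knowledge of the graph and the model. The seeds keep their law under $\tilde{\mathbb P}$. We denote by $\mathcal F_t$ the $\sigma$-field generated by the data and seeds up to time $t$.

For example, NB² reads
$$
u_{k,t}=y_{k,t-1}+\gamma_k\lambda_{k,t},\qquad y_{k,t}=\sum_{j\in\mathcal N_k}a_{jk}u_{j,t},\tag{3}
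$$
where $A=[a_{jk}]$ is nonnegative with unit column sums and $\gamma_k>0$. Traditional SL is the case $\gamma_k=1$. Definition 1 also covers arithmetic and power means, medians, trimmed means, clipped likelihoods, quantized beliefs, time-varying weights, and gossip over links drawn independently at each round. It does not cover strategies that keep additional variables, such as the one in [11].

### C. The Gap

Let $p_{k,t}=\pi_0\mathbb P_0[y_{k,t}>0]+\pi_1\mathbb P_1[y_{k,t}\le0]$. We define the *gap* and the *delay* of a strategy by
$$
\Gamma\triangleq\limsup_{t\to\infty}\frac1K\sum_{k=1}^K\frac{p_{k,t}}{p_t^\star},\qquad \mathsf D\triangleq\frac{\log\Gamma}{C}.\tag{4}
$$
The delay expresses the gap as a number of rounds [2]. Every lower bound on $\Gamma$ also applies to the worst agent. Our upper bounds will hold for each agent.

For comparison, the result of [2], proved under regularity conditions, is that the smallest limiting ratio available to agent $k$, over all decentralized strategies, has logarithm
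$$
-\sum_{j=1}^K\big(\operatorname{dist}(j,k)-1\big)^+\Lambda_j(s).\tag{5}
$$
The corresponding delay is less than the diameter of the graph.

## III. Analysis of Unanimous Decisions

Consider NB² with $\gamma_k=1/v_k$, where $v$ is the Perron vector of $A$. Then $\sum_kv_ky_{k,t}-S_t$ is constant. Hence, whenever all agents decide $1$, the centralized statistic exceeds a fixed threshold. This looks like a special feature of linear pooling. The next theorem shows that every monotone strategy with a finite gap has essentially the same property.

**Theorem 1 (Unanimous decisions).** *Consider a monotone strategy with $\Gamma<\infty$. There exist real numbers $c_t$ and an $L^2$-bounded $\tilde{\mathbb P}$-martingale $(N_t,\mathcal F_t)$ such that, for all large $t$, almost surely,*
$$
\begin{aligned}
\text{all agents decide }1\text{ at time }t\ &\Longrightarrow\ S_t+N_t\ge c_t,\\
\text{all agents decide }0\text{ at time }t\ &\Longrightarrow\ S_t+N_t\le c_t.
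\end{aligned}\tag{6}
$$

*Proof:* See Appendix B. ∎

Since $N_t$ converges, the correction is eventually almost constant. On the other hand, $S_t$ contains the latest observations of *all* agents. Thus, if these observations push $S_t$ across the threshold, some agent must dissent *immediately*. That agent has seen only a few of them. It must therefore also dissent when it sees the same data and the rest of the network sees nothing unusual. These false alarms produce the gap.

To quantify them, fix $T\ge1$ and consider the observations of $T$ consecutive rounds. Index them by $(j,\tau)$, where $j$ is the agent and $\tau=1$ is the most recent round. Let $U$ be the sum of their log likelihood ratios. At the end of these rounds, agent $k$ has been influenced only by the entries in
$$
\mathcal C_k\triangleq\{(j,\tau):1\le\tau\le T,\ k\in\mathcal B_\tau(j)\}.
$$
Call a family of events $(E_1,\ldots,E_K)$ *local* if each $E_k$ depends only on the entries in $\mathcal C_k$. Define
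$$
\begin{aligned}
\beta_0(a,\delta)&\triangleq\inf\Big\{\sum_k\mathbb P_0[E_k]:\ \tilde{\mathbb P}\big[\{U\ge a\}\setminus\textstyle\bigcup_kE_k\big]\le\delta\Big\},\\
\beta_1(a,\delta)&\triangleq\inf\Big\{\sum_k\mathbb P_1[E_k]:\ \tilde{\mathbb P}\big[\{U\le-a\}\setminus\textstyle\bigcup_kE_k\big]\le\delta\Big\},
\end{aligned}\tag{7}
$$
where the infima run over local families. With $s_0\triangleq s$ and $s_1\triangleq1-s$, let
$$
V_\theta\triangleq\sup_{a\in\mathbb R}\ \lim_{\delta\downarrow0}\ e^{s_\theta a}\beta_\theta(a,\delta).
$$
These quantities do not involve any strategy. They are positive by mutual absolute continuity, and may be infinite.

**Theorem 2 (Lower bound for monotone strategies).** *For every graph, every monotone strategy and every $T\ge1$,*
$$
\Gamma\ge\frac\kappa K\,e^{CT}\,V_0^{1-s}\,V_1^{s},\qquad\text{where}\quad\kappa\triangleq\frac{h\,e^{-(1+h)/2}}{2h+\frac1{s(1-s)}}.\tag{8}
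$$

*Proof:* See Appendix C. ∎

## IV. Optimal Strategy and Topology

In this section all agents have the same likelihoods. We write $\Lambda=\Lambda_k$ and $C_1=-\Lambda(s)$, so that $C=KC_1$. The likelihoods, the prior and an integer $d\ge2$ are fixed, while $K$ grows.

Let $\Gamma_{\rm opt}(K,d)$ be the infimum of $\Gamma$ over all graphs with $\max_k|\mathcal N_k|\le d$ and all monotone strategies. The de Bruijn network has agents $0,\ldots,K-1$, with
$$
\mathcal N_k=\{dk+i \bmod K:\ 0\le i<d\},\qquad a_{jk}=1/d\quad\text{for }j\in\mathcal N_k.\tag{9}
$$
Define
$$
f(w)\triangleq(1-s)\Lambda(sw)+s\Lambda\big(1-(1-s)w\big)+C_1,
$$
$$
G(K,d)\triangleq\sum_{\tau=1}^{\lfloor\log_dK\rfloor}\Big[d^\tau f\Big(\frac K{d^\tau}\Big)+(K-d^\tau)\,C_1\Big].\tag{10}
$$
Note that $f\ge0$, $f(1)=0$ and $f(0)=C_1$.

**Theorem 3 (Optimal gap).** *As $K\to\infty$, the following statements hold.*

*i) If $\Lambda$ is finite on $\mathbb R$ and $\log|\Lambda'(u)|=o(\Lambda(u))$ as $|u|\to\infty$, then*
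$$
\log\Gamma_{\rm opt}(K,d)=(1+o(1))\,G(K,d).\tag{11}
$$

*ii) If $\Lambda$ is finite and grows at most polynomially, then*
$$
\log\Gamma_{\rm opt}(K,d)=G(K,d)+O(K).\tag{12}
$$

*iii) If $\Lambda(u)=\infty$ for some $u\in\mathbb R$, then $\Gamma_{\rm opt}(K,d)=\infty$ for all large $K$.*

*The values in (11) and (12) are attained by traditional SL on the network (9), with a suitable common initial belief.*

*Proof:* See Appendix D. ∎

In case ii), the optimal delay is determined up to a bounded number of rounds. The two terms in (10) have different origins. At lag $\tau$, at least $K-d^\tau$ observations cannot influence a given agent, and each of them costs $C_1$. This is the kind of loss described by (5). The remaining $d^\tau$ observations must stand in for all $K$, so each is overweighted by the factor $K/d^\tau$ and costs $f(K/d^\tau)$. *Geometric pooling overweights recent local evidence, and no monotone rule can avoid the resulting loss.*

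**Example 1 (Gaussian data).** For a shift in mean with Kullback–Leibler (KL) divergence $\Delta$, we have $\Lambda(u)=\Delta u(u-1)$, $s=1/2$, $C_1=\Delta/4$ and $f(w)=\Delta(w-1)^2/4$. The summand in (10) is $\frac\Delta4(K^2/d^\tau-K)$. The optimal delay is therefore
$$
\mathsf D_{\rm opt}=\frac K{d-1}-\log_dK+O(1).\tag{13}
$$
Forwarding all the data over the same graph gives a delay of at most $\log_dK+O(1)$. □

**Example 2 (Bounded log likelihood ratios).** Let $\lambda_{\min}$ and $\lambda_{\max}$ be the essential bounds of $\lambda_{k,t}$. Then $f(w)/w\to s(1-s)(\lambda_{\max}-\lambda_{\min})$ as $w\to\infty$, so
$$
\mathsf D_{\rm opt}\sim\Big(1+\frac{s(1-s)(\lambda_{\max}-\lambda_{\min})}{C_1}\Big)\log_dK.
$$
The coefficient is at least $2$, because $C_1\le-s\lambda_{\min}$ and $C_1\le(1-s)\lambda_{\max}$. For symmetric binary observations that are correct with probability $0.6$, it is about $10.9$. □

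**Example 3 (Heavier tails).** For Poisson data with means $0<m_0<m_1$, case i) gives
$$
\log\Gamma_{\rm opt}\sim d(1-s)\,m_0\,(m_1/m_0)^{sK/d}.
$$
The delay itself is then exponential in $K$. A test between two Gaussian variances, or between two exponential distributions, falls under case iii). □

## V. Sensitivity to the Network Connectivity

We now fix the graph and allow the agents to differ, in the Gaussian setting of [1]. For a probability vector $v$, write $v(\mathcal B)=\sum_{k\in\mathcal B}v_k$.

**Theorem 4 (Gaussian data on a given graph).** *Let each agent $j$ face a Gaussian shift-in-mean problem with KL divergence $\Delta_j$. For $T\ge1$, define*
$$
\mathcal E_T\triangleq\min_v\ \frac14\sum_{\tau=1}^T\ \sum_{j:\Delta_j>0}\Delta_j\Big(\frac1{v(\mathcal B_\tau(j))}-1\Big),\tag{14}
$$
*where $v$ ranges over probability vectors. Every monotone strategy satisfies*
$$
\log\Gamma\ge\mathcal E_T-2\sqrt{(\mathcal E_T+CT)\log(9K)}-2\log(9K).\tag{15}
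$$

*Proof:* See Appendix E. ∎

By [1, Thm. 1], NB² with a primitive matrix $A$, with $\gamma_k=1/v_k$ and with matched initial beliefs satisfies $p_{k,t}/p^\star_t\to e^{\varepsilon_k}$, where $v$ is the Perron vector and
$$
\varepsilon_k=\frac14\sum_{\tau\ge1}\sum_j\Big(\frac{[A^\tau]_{jk}}{v_j}-1\Big)^2\Delta_j.\tag{16}
$$
The same holds for traditional SL when $A$ is doubly stochastic. The Cauchy–Schwarz inequality gives $\sum_kv_k\varepsilon_k\ge\mathcal E_T$. Theorem 4 extends this obstruction, up to the error terms in (15), to strategies that have no combination matrix at all.

**Corollary 1 (Regular graphs).** *Let $\Delta_j=\Delta$ be fixed. Suppose that every agent has $d\le K/2$ neighbors and belongs to $d$ neighborhoods. Let $A$ have weights $1/d$ and second singular value $\varrho<1$. Let $\Gamma_{\rm SL}$ be the gap of traditional SL with this matrix and matched initial beliefs. Then every monotone strategy on the graph satisfies*
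$$
\log\Gamma\ge(1-o(1))\,(1-\varrho^2)\log\Gamma_{\rm SL},
$$
*where the $o(1)$ term tends to zero as $K\to\infty$, uniformly over such graphs.*

*Proof:* Since $\sum_jv(\mathcal B_1(j))=d$, we have $\sum_j1/v(\mathcal B_1(j))\ge K^2/d$, with equality for uniform $v$. Thus $\mathcal E_1=\frac\Delta4(K^2/d-K)\ge K\Delta/4=C$, and (15) gives $\log\Gamma\ge(1-o(1))\mathcal E_1$. Each column of $A^\tau$ has squared distance at most $\varrho^{2(\tau-1)}(1/d-1/K)$ from the uniform vector. By (16), $\varepsilon_k\le\mathcal E_1/(1-\varrho^2)$ for every $k$. ∎

## VI. Monotone vs. Non-Monotone Strategies

One might attribute the losses in Theorem 3 to the fact that each agent stores and sends only one number. We now show that they can be removed within the recursion (3), by allowing $\gamma_k$ and $a_{jk}$ to be negative.

Consider a complete binary tree with all leaves at the same depth, bidirectional links, and a self-loop at the root $o$. Then $|\mathcal N_k|\le3$. Let $p(k)$, $l(k)$ and $r(k)$ be the parent and the two children of $k$, with $p(o)=o$. For $\eta\in(0,1]$, set $\gamma_o=1$, $\gamma_k=\eta$ for left children, and $\gamma_k=-\eta$ for right children. Starting from $y_{k,0}=0$, run
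$$
u_{k,t}=y_{k,t-1}+\gamma_k\lambda_{k,t},\qquad y_{k,t}=u_{p(k),t}+\frac{\gamma_k}\eta\big(u_{l(k),t}-u_{r(k),t}\big),\tag{17}
$$
where the last term is absent at the leaves. The pooling weights of each agent still add up to one.

**Theorem 5 (Signed geometric pooling).** *Let the agents be identical, and let $\Lambda$ be finite on a neighborhood of $[-\eta,1+\eta]$. Under (17), every agent $k$ satisfies*
$$
\limsup_{t\to\infty}\log\frac{p_{k,t}}{p^\star_t}\le C_1\sum_{j=1}^K\big(\operatorname{dist}(j,k)-1\big)^++cK,\tag{18}
$$
*where $c$ depends only on the likelihoods, the prior and $\eta$.*

*Proof:* See Appendix F. ∎

The first term in (18) is exactly (5). Hence each agent is within $O(1)$ rounds of the distance limit, and $\mathsf D\le2\log_2K+O(1)$. For small $\eta$ this holds in all of Examples 1–3, including those in which every monotone strategy has an infinite gap.

The construction works because two siblings receive the same belief from their parent and add their evidence to it with opposite signs. The parent subtracts their messages. This cancels the common belief and recovers the sum of the new evidence, so no agent has to amplify it.

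**Example 4 (A finite network).** Take Gaussian data with $\Delta=0.005$, as in the binary experiments of [1], a uniform prior and $K=1023$. On any graph with $|\mathcal N_k|\le3$, we have $\mathcal E_1\ge\frac\Delta4(K^2/3-K)$. By (15), every monotone strategy has a delay above $226$ rounds.

For (17) with $\eta=1$, the statistic $y_{k,t}$ is Gaussian, with the weights $w_{jk}(\tau)$ computed in Appendix F. The calculation leading to (16) gives agent $k$ the delay $K^{-1}\sum_{j,\tau}(w_{jk}(\tau)-1)^2$. At most $17K$ of these weights differ from $1$. At most $K$ of those equal $-1$, and the others vanish. The delay is therefore at most $20$ rounds. □

## VII. Conclusion

We determined the smallest gap that identical agents can attain by monotone belief revision on a network of bounded degree. Traditional SL on a de Bruijn graph is optimal to leading order, and is optimal up to a bounded number of rounds for Gaussian data and for bounded log likelihood ratios. This optimum can be far worse than the limit imposed by the graph distances. Approaching that limit requires a departure from (2), such as additional variables or a non-monotone update.

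The results concern two hypotheses and independent agents. The limit $t\to\infty$ is taken first, so a strategy with a slightly suboptimal exponent may still be preferable over a finite horizon. It remains open to find the exact monotone optimum on each given graph, and to decide whether fixed signed weights can achieve a delay of the order of the diameter on every graph.

## Appendix A: Auxiliary Results

The letter $c$ denotes positive constants that may change from line to line. Let $b_t\triangleq\sigma\sqrt{2\pi t}$ and $\varpi\triangleq\pi_0^{1-s}\pi_1^s$.

We use the local limit theorems of Gnedenko and Stone [18], [19] in the following form. For each fixed $z>0$, taken to be a multiple of $h$ in the lattice case,
$$
\sup_x\Big|b_t\,\tilde{\mathbb P}[x<S_t\le x+z]-z\,e^{-x^2/(2\sigma^2t)}\Big|\longrightarrow0.\tag{19}
$$
It follows that, for all $x$, all $z>0$ and all $t\ge1$,
$$
\tilde{\mathbb P}[x<S_t\le x+z]\le c(1+z)/\sqrt t.\tag{20}
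$$

**Lemma 1 (Centralized error).** *All limit points of $b_te^{Ct}p_t^\star$ lie between $\varpi he^{-h}$ and $\varpi\big(2h+\frac1{s(1-s)}\big)$.*

*Proof:* By (1), $e^{Ct}p^\star_t=\tilde{\mathbb E}\min\{\pi_0e^{-sS_t},\pi_1e^{(1-s)S_t}\}$. The function inside the expectation peaks at $S_t=\log(\pi_0/\pi_1)$, with value $\varpi$. Partition the line into intervals of length $h$ starting from that point, and apply (19). One interval gives the lower bound. Summing over all intervals gives the upper bound $\varpi h\sum_\theta(1-e^{-s_\theta h})^{-1}$, and $(1-e^{-x})^{-1}\le1+1/x$. ∎

The next two lemmas concern identical agents. In this case $s$ and $h$ do not depend on $K$, and $\sigma^2=K\Lambda''(s)$. Let $\lambda$ denote one log likelihood ratio, and set
$$
L_0(u)\triangleq\log\mathbb E_0e^{u\lambda}=\Lambda(u),\qquad L_1(u)\triangleq\log\mathbb E_1e^{-u\lambda}=\Lambda(1-u).
$$
Then $L_\theta\ge L_\theta(s_\theta)=-C_1$.

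**Lemma 2 (Linear statistics).** *Let*
$$
Y_t=\xi+\sum_{\tau=1}^t\sum_{j=1}^Kw_j(\tau)\lambda_{j,t-\tau+1},\qquad\sum_{\tau\ge1}\sum_j|w_j(\tau)-1|<\infty.
$$
*Suppose that $L_\theta$ is finite near every $s_\theta w_j(\tau)$, and put $R_\theta=\sum_{\tau\ge1}\sum_j[L_\theta(s_\theta w_j(\tau))+C_1]$. The error probability $p_t$ of the test that decides $1$ when $Y_t>0$ satisfies*
$$
\limsup_{t\to\infty}\frac{p_t}{p^\star_t}\le c\big(e^{s\xi+R_0}+e^{-(1-s)\xi+R_1}\big),
$$
*where $c$ depends only on the likelihoods and the prior.*

*Proof:* Let $\mathbb P'$ have density proportional to $e^{sY_t}$ with respect to $\mathbb P_0$. Then
$$
\mathbb P_0[Y_t>0]=e^{s\xi+R_0-Ct+o(1)}\ \mathbb E'\big[e^{-sY_t};\,Y_t>0\big].
$$
The summands of $Y_t$ are independent under $\mathbb P'$. Since $w_j(\tau)\to1$, their total variance is asymptotic to $Kt\Lambda''(s)$. The sum of their third absolute central moments is asymptotic to $Kt\,\tilde{\mathbb E}|\lambda|^3$. By the Berry–Esseen inequality for independent summands [19], $Y_t$ falls in any given unit interval with probability at most $c/\sqrt{Kt}$ for large $t$. Summing over unit intervals bounds the last expectation by $c/\sqrt{Kt}$. The other hypothesis is treated in the same way. Finally, Lemma 1 gives $p^\star_t\ge c\,e^{-Ct}/\sqrt{Kt}$ for large $t$. ∎

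**Lemma 3 (Tails and moments).** *For $u>0$, let*
$$
\hat L_0(u)\triangleq\sup_z\big(uz+\log\mathbb P_0[\lambda\ge z]\big),\qquad\hat L_1(u)\triangleq\sup_z\big(uz+\log\mathbb P_1[-\lambda\ge z]\big).
$$
*Then, for $0<u'<u$,*
$$
L_\theta(u')\le\frac{u'}u\hat L_\theta(u)+\log\frac u{u-u'}.\tag{21}
$$

*Proof:* Take $\theta=0$ and assume $\hat L_0(u)<\infty$. Then
$$
\mathbb E_0e^{u'\lambda}\le\int_{\mathbb R} u'e^{u'z}\min\{1,e^{\hat L_0(u)-uz}\}\,dz=\frac u{u-u'}\,e^{u'\hat L_0(u)/u}.
$$
The case $\theta=1$ is identical. ∎

## Appendix B: Proof of Theorem 1

Constants in this appendix may depend on the network and the strategy, but not on $t$ or $n$. Let $D_{k,n}=\mathbb I[y_{k,n}>0]$, $D_n^\star=\mathbb I[S_n>0]$ and $r=\min\{s,1-s\}$. By (1),
$$
\begin{aligned}
e^{Cn}p_{k,n}&=\tilde{\mathbb E}\big[\pi_0e^{-sS_n}D_{k,n}+\pi_1e^{(1-s)S_n}(1-D_{k,n})\big]\\
&\ge\min\{\pi_0,\pi_1\}\ \tilde{\mathbb E}\big[e^{r|S_n|};\,D_{k,n}\ne D^\star_n\big].
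\end{aligned}
$$
Since $\Gamma<\infty$, Lemma 1 implies, for all $k$ and $n$,
$$
\tilde{\mathbb E}\big[e^{r|S_n|};\,D_{k,n}\ne D^\star_n\big]\le c/\sqrt n.\tag{22}
$$

*Construction of the martingale.* For $n\ge2t$, define
$$
N_t^n\triangleq b_n\,\tilde{\mathbb E}[D_{1,n}-D^\star_n\mid\mathcal F_t].
$$
The conditional Cauchy–Schwarz inequality gives
$$
(N^n_t)^2\le b_n^2\ \tilde{\mathbb E}\big[e^{-r|S_n|}\mid\mathcal F_t\big]\ \tilde{\mathbb E}\big[e^{r|S_n|}\,\mathbb I[D_{1,n}\ne D_n^\star]\mid\mathcal F_t\big].
$$
The first conditional expectation is at most $c/\sqrt n$, by (20) applied to $S_n-S_t$. Taking expectations and using (22), we obtain $\tilde{\mathbb E}(N^n_t)^2\le c$.

By weak compactness and a diagonal argument, there is a sequence of values of $n$ along which $N^n_t$ converges weakly in $L^2$ to a limit $N_t$, for every $t$. Conditional expectation is weakly continuous, so $(N_t,\mathcal F_t)$ is a martingale. The norm is weakly lower semicontinuous, so $\sup_t\tilde{\mathbb E}N_t^2\le c$.

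*The centralized term.* Fix $t$ and put
$$
S_t^n\triangleq b_n\big(\tilde{\mathbb E}[D^\star_n\mid\mathcal F_t]-\tilde{\mathbb E}D_n^\star\big)=\int b_n\big(g_n(S_t)-g_n(x)\big)\,\tilde{\mathbb P}[S_t\in dx],
$$
where $g_n(x)=\tilde{\mathbb P}[x+S_{n-t}>0]$. In the lattice case, $S_t-x$ is a multiple of $h$. Hence, in both cases, (19) shows that the integrand tends to $S_t-x$. By (20), its absolute value is at most $c(1+|S_t-x|)$. Since $\tilde{\mathbb E}S_t=0$, dominated convergence gives $S^n_t\to S_t$ in $L^2$.

*Use of monotonicity.* Along the chosen sequence,
$$
M^n_t\triangleq S^n_t+N^n_t=b_n\big(\tilde{\mathbb E}[D_{1,n}\mid\mathcal F_t]-\tilde{\mathbb E}D^\star_n\big)
$$
converges weakly to $M_t\triangleq S_t+N_t$. For fixed data and seeds after time $t$, the decision $D_{1,n}$ is a nondecreasing function of the vector $y_t=(y_{1,t},\ldots,y_{K,t})$. These data and seeds are independent of $\mathcal F_t$. Therefore $M_t^n$ is a deterministic nondecreasing function of $y_t$.

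Let $\mathcal U_\theta$ be the event that all agents decide $\theta$ at time $t$. Every value of $y_t$ on $\mathcal U_1$ dominates every value on $\mathcal U_0$, coordinate by coordinate. Thus
$$
\tilde{\mathbb E}[M_t^n\mid H_1]\ge\tilde{\mathbb E}[M^n_t\mid H_0]
$$
for all events $H_\theta\subseteq\mathcal U_\theta$ of positive probability. This inequality passes to the weak limit.

By (22) and the central limit theorem, $\tilde{\mathbb P}[\mathcal U_\theta]\to1/2$ as $t\to\infty$. For large $t$ it follows that
$$
-\infty<\operatorname*{ess\,sup}_{\mathcal U_0}M_t\le\operatorname*{ess\,inf}_{\mathcal U_1}M_t<\infty.
$$
Any $c_t$ between these two numbers satisfies (6). ∎

## Appendix C: Proof of Theorem 2

We may assume $\Gamma<\infty$. Fix $a_0,a_1\in\mathbb R$ and $\delta\in(0,1)$ such that $B_\theta\triangleq e^{s_\theta a_\theta}\beta_\theta(a_\theta,\delta)>0$ for both $\theta$. Choose $z\in\mathbb R$ so that
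$$
\pi_0B_0e^{-s(z+1+h)}=\pi_1B_1e^{(1-s)(z-1-h)}\triangleq g.
$$
Taking the geometric mean of the two expressions with weights $1-s$ and $s$, we get
$$
g=\varpi B_0^{1-s}B_1^se^{-2s(1-s)(1+h)}\ge\varpi B_0^{1-s}B_1^se^{-(1+h)/2}.\tag{23}
$$
Define two intervals of length $h$:
$$
W_0=(z+1-a_0,\ z+1-a_0+h],\qquad W_1=(z-1+a_1-h,\ z-1+a_1].
$$

*Freezing the martingale.* The martingale $N_t$ converges almost surely. Choose $t_0$ such that (6) holds for $t\ge t_0$ and such that
$$
\Omega\triangleq\Big\{\sup_{t\ge t_0}|N_t-N_{t_0}|>1\Big\}
$$
satisfies $\tilde{\mathbb P}[\Omega]\le\delta^3$. Let $\nu$ be the first $t\ge t_0$ at which $\tilde{\mathbb P}[\Omega\mid\mathcal F_t]>\delta^2$. Doob's maximal inequality gives $\tilde{\mathbb P}[\nu<\infty]\le\delta$.

For $t\ge t_0$, let $i_t=0$ if $c_{t+T}-N_{t_0}\le z$, and let $i_t=1$ otherwise. This index is $\mathcal F_{t_0}$-measurable.

*Forced errors.* Put $U=S_{t+T}-S_t$. Consider a history up to time $t$ with $t<\nu$, $i_t=0$ and $S_t\in W_0$. If $U\ge a_0$ and $\Omega$ does not occur, then
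$$
S_{t+T}+N_{t+T}>z+N_{t_0}\ge c_{t+T}.
$$
By (6), some agent then decides $1$ at time $t+T$. Hence
$$
\tilde{\mathbb P}[U\ge a_0\text{ and no agent decides }1\text{ at time }t+T\mid\mathcal F_t]\le\delta^2.
$$
Condition also on the seeds of rounds $t+1,\ldots,t+T$. By Markov's inequality, this conditional probability is at most $\delta$ for a set of seeds of probability at least $1-\delta$. For such seeds, the events $E_k=\{y_{k,t+T}>0\}$ form a local family that is admissible in (7). Therefore
$$
\sum_k\mathbb P_0[y_{k,t+T}>0\mid\mathcal F_t]\ge(1-\delta)\beta_0(a_0,\delta).
$$

Similarly, suppose that $t<\nu$, $i_t=1$ and $S_t\in W_1$. Outside $\Omega$, the inequality $U\le-a_1$ implies $S_{t+T}+N_{t+T}\le z+N_{t_0}<c_{t+T}$. The same argument gives
$$
\sum_k\mathbb P_1[y_{k,t+T}\le0\mid\mathcal F_t]\ge(1-\delta)\beta_1(a_1,\delta).
$$
Applying (1) at time $t$, and using the definitions of $W_\theta$ and $g$, we obtain
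$$
e^{Ct}\sum_kp_{k,t+T}\ge(1-\delta)\,g\ \tilde{\mathbb P}[S_t\in W_{i_t},\ t<\nu].\tag{24}
$$

*Averaging over time.* Conditioning on $\mathcal F_{t_0}$ and using (19), (20) and dominated convergence, we find $b_t\tilde{\mathbb P}[S_t\in W_{i_t}]\to h$. The strong Markov property at $\nu$, together with (20), gives
$$
\sum_{t=t_0}^n\tilde{\mathbb P}[S_t\in W_0\cup W_1,\ t\ge\nu]\le c\sqrt n\ \tilde{\mathbb P}[\nu<\infty]\le c\,\delta\sqrt n,
$$
where $c$ does not depend on $\delta$.

Now sum (24) over $t_0\le t\le n$ and divide by $\sum_{t\le n}1/b_t$, which is asymptotic to a constant times $\sqrt n$. Bound the left side by means of (4) and Lemma 1, and let $n\to\infty$. This yields
$$
K\,\Gamma\,e^{-CT}\,\varpi\Big(2h+\frac1{s(1-s)}\Big)\ge(1-\delta)\,g\,(h-c\delta).
$$
Insert (23), let $\delta\downarrow0$, and take the supremum over $a_0$ and $a_1$. The result is (8). ∎

## Appendix D: Proof of Theorem 3

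Let $K\ge d$ and $m=\lfloor\log_dK\rfloor$. We have $\sum_{\tau\le m}d^\tau\le2K$. Since $f\ge0$, it follows that $G(K,d)\ge(m-2)KC_1$, so $K=o(G(K,d))$.

*Converse.* Consider any graph with $|\mathcal N_k|\le d$, and take $T=m$. Each $\mathcal C_k$ contains at most $d^\tau$ entries of lag $\tau$.

Choose numbers $z_\tau$ with $q_\tau\triangleq\mathbb P_0[\lambda\ge z_\tau]>0$. Let $\mathbb Q$ be $\mathbb P_0$ conditioned on the event that, for each $\tau\le m$, all $K$ log likelihood ratios of lag $\tau$ are at least $z_\tau$. This is a product measure, and under it $U\ge a\triangleq K\sum_\tau z_\tau$ almost surely.

Since $\mathbb Q\ll\tilde{\mathbb P}$, for small $\delta$ every local family admissible for $\beta_0(a,\delta)$ satisfies $\sum_k\mathbb Q[E_k]\ge1/2$. On the entries in $\mathcal C_k$, the density of $\mathbb Q$ with respect to $\mathbb P_0$ is at most $\prod_\tau q_\tau^{-d^\tau}$. Consequently,
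$$
\beta_0(a,\delta)\ge\frac12\prod_{\tau=1}^mq_\tau^{d^\tau}.
$$
Multiply by $e^{sa}$ and optimize each $z_\tau$. Together with the same argument for $\theta=1$, this gives
$$
\log V_\theta\ge\sum_{\tau=1}^md^\tau\hat L_\theta(s_\theta K/d^\tau)-\log2.\tag{25}
$$
Both $\mathbb P_0[\lambda>0]$ and $\mathbb P_1[\lambda<0]$ are positive. Hence $\hat L_\theta$ is bounded below on $(0,\infty)$, and $L_\theta(u)$ grows at least linearly as $u\to\infty$.

In case iii), $L_\theta(u')=\infty$ for some $\theta$ and some $u'>0$. By (21), $\hat L_\theta(s_\theta K/d)=\infty$ as soon as $s_\theta K/d>u'$. Then (25) and (8) give $\Gamma=\infty$.

In the other cases, put $e_\theta=L_\theta-\hat L_\theta$, which is nonnegative by Markov's inequality. From (8), (10) and (25),
$$
\log\Gamma\ge G(K,d)-\sum_{\tau=1}^md^\tau\sum_{\theta}(1-s_\theta)\,e_\theta(s_\theta K/d^\tau)-\log\frac{2K}\kappa.\tag{26}
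$$
The function $e_\theta$ is bounded on bounded subsets of $(0,\infty)$. For large $u$, apply (21) with $u'=u-1/L'_\theta(u)$. By convexity, $L_\theta(u')\ge L_\theta(u)-1$, and so
$$
\frac{u'}u\hat L_\theta(u)\ge L_\theta(u)-1-\log\big(uL_\theta'(u)\big).
$$
In case ii), $L_\theta'$ has polynomial growth by convexity, so the hypothesis of case i) also holds. Under that hypothesis the right side is positive for large $u$. Therefore, for large $u$,
$$
e_\theta(u)\le1+\log\big(uL'_\theta(u)\big).\tag{27}
$$

In case i), (27) shows that for each $\epsilon>0$ there is $c_\epsilon$ with $e_\theta\le\epsilon(L_\theta+C_1)+c_\epsilon$ on $(0,\infty)$. The double sum in (26) is then at most $\epsilon G(K,d)+2c_\epsilon K$. This proves the lower bound in (11).

In case ii), (27) bounds the double sum by
$$
c\sum_{\tau=1}^md^\tau\Big(1+\log\frac K{d^\tau}\Big)\le cK\sum_{i\ge0}d^{-i}\big(1+(i+1)\log d\big)=O(K).
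$$
This proves the lower bound in (12).

*Achievability.* Run traditional SL on (9), with $y_{k,0}=\xi/K$. Then $Ky_{k,t}$ has the form in Lemma 2, with
$$
w_j(\tau)=K[A^\tau]_{jk}=\frac K{d^\tau}\,\big|\{0\le i<d^\tau:\ d^\tau k+i\equiv j \pmod K\}\big|.
$$
For $\tau\le m$, exactly $d^\tau$ of these weights equal $K/d^\tau$, and the others vanish. For $\tau>m$, we have $|w_j(\tau)-1|\le K/d^\tau<1$. In particular, the graph is strongly connected.

At each lag, the weights of different agents are cyclic shifts of one another. Hence $R_0$ and $R_1$ do not depend on $k$. Choose $\xi=R_1-R_0$. Both exponents in Lemma 2 then equal
$$
(1-s)R_0+sR_1=\sum_{\tau\ge1}\sum_jf(w_j(\tau)).
$$
The lags $\tau\le m$ contribute exactly $G(K,d)$. Since $f(w)\le c|w-1|$ on $[0,2]$, the other lags contribute at most $cK\sum_{\tau>m}K/d^\tau=O(K)$. Thus $\limsup_t\log(p_{k,t}/p^\star_t)\le G(K,d)+O(K)$ for every $k$. ∎

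## Appendix E: Proof of Theorem 4

Here $s=1/2$, $h=1$, $C=\frac14\sum_j\Delta_j$ and $\kappa=1/(6e)>1/17$. Under $\mathbb P_0$, the variable $\lambda_{j,t}$ is Gaussian with mean $-\Delta_j$ and variance $2\Delta_j$. All sums below are restricted to $\Delta_j>0$ and $\tau\le T$.

Let $v$ attain the minimum in (14). Put $\omega_{j\tau}=v(\mathcal B_\tau(j))$, which is positive because the minimum is finite, and set
$$
Z\triangleq\mathcal E_T+CT=\frac14\sum_{j,\tau}\frac{\Delta_j}{\omega_{j\tau}}.
$$
The derivative of the objective at $v$, in the direction from $v$ toward the $k$th unit vector, is nonnegative. This gives
$$
\frac14\sum_{(j,\tau)\in\mathcal C_k}\frac{\Delta_j}{\omega_{j\tau}^2}\le Z\qquad\text{for every }k.\tag{28}
$$

Obtain $\mathbb Q$ from $\mathbb P_0$ by shifting the observation $(j,\tau)$ so that the mean of its log likelihood ratio increases by $\Delta_j/\omega_{j\tau}$. Under $\mathbb Q$, the sum $U$ is Gaussian with mean $a\triangleq4Z-4CT$, so $\mathbb Q[U\ge a]=1/2$. Since $\mathbb Q\ll\tilde{\mathbb P}$, for small $\delta$ every local family admissible for $\beta_0(a,\delta)$ contains an event with $\mathbb Q[E_k]\ge1/(4K)$.

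The left side of (28) is the KL divergence between $\mathbb Q$ and $\mathbb P_0$ on the entries in $\mathcal C_k$. For $\alpha>1$, the $\alpha$th moment under $\mathbb P_0$ of the corresponding density ratio is therefore at most $e^{\alpha(\alpha-1)Z}$. By Hölder's inequality,
$$
\frac1{4K}\le\mathbb Q[E_k]\le e^{(\alpha-1)Z}\,\mathbb P_0[E_k]^{1-1/\alpha}.
$$
The choice $\alpha=1+\sqrt{\log(4K)/Z}$ yields $-\log\mathbb P_0[E_k]\le\big(\sqrt Z+\sqrt{\log(4K)}\big)^2$. Hence
$$
\log V_0\ge Z-2CT-2\sqrt{Z\log(4K)}-\log(4K).
$$
By symmetry, the same bound holds for $V_1$. Substituting into (8), and using $4K\cdot17K\le(9K)^2$, we obtain (15). ∎

## Appendix F: Proof of Theorem 5

Let $J_{k,t}=(u_{l(k),t}-u_{r(k),t})/\eta$, with $J_{k,t}=0$ at the leaves and at $t=0$. Siblings share their parent and have opposite values of $\gamma$. Therefore (17) gives, for every internal node $k$,
$$
J_{k,t}=J_{l(k),t-1}+J_{r(k),t-1}+\lambda_{l(k),t}+\lambda_{r(k),t}.
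$$
Thus $J_{k,t}$ is the sum of $\lambda_{j,t-\operatorname{dist}(j,k)+1}$ over the strict descendants $j$ of $k$, where terms with a nonpositive time index are omitted. Moreover,
$$
y_{k,t}=y_{p(k),t-1}+\gamma_{p(k)}\lambda_{p(k),t}+\gamma_kJ_{k,t}.\tag{29}
$$

Let $|j|$ be the depth of $j$. Let $\mathcal A_{jk}$ be the set of common ancestors of $j$ and $k$ other than the root, where each node counts as its own ancestor. We claim that the weight of $\lambda_{j,t-\tau+1}$ in $y_{k,t}$ is, for $1\le\tau\le t$,
$$
w_{jk}(\tau)=\mathbb I\big[\tau\ge|j|+|k|\big]+\sum_{i\in\mathcal A_{jk}}\gamma_i\,\mathbb I\big[\tau=|j|+|k|-2|i|\big].\tag{30}
$$
For $k=o$, this follows by summing (29) over time. For $k\ne o$, use induction on the depth. Formula (30) for the parent, evaluated at $\tau=0$, equals $\gamma_{p(k)}\mathbb I[j=p(k)]$. Hence the first two terms of (29) contribute the parent's formula evaluated at $\tau-1$. The last term of (29) contributes the summand $i=k$. This proves (30).

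Put $n_{jk}=|\mathcal A_{jk}|$, so that $|j|+|k|=\operatorname{dist}(j,k)+2n_{jk}$. By (30), at most $(\operatorname{dist}(j,k)-1)^++2n_{jk}$ lags have $w_{jk}(\tau)\ne1$. At most $n_{jk}$ of these have weight $\pm\eta$, and the others have weight zero. In the notation of Lemma 2, it follows that
$$
R_\theta\le C_1\sum_j\big(\operatorname{dist}(j,k)-1\big)^++c\sum_jn_{jk}.
$$
The last sum is the total size of the subtrees rooted at the ancestors of $k$ other than the root. It is at most $K/2+K/4+\cdots=K$. Lemma 2 with $\xi=0$ now gives (18). ∎
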